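# The Limits of Symmetrization in Chained PAC-Bayesian Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the chained PAC-Bayesian bound of Audibert and Bousquet (2007), the priors and the partitions may depend on the data and on a ghost sample, as long as they are invariant under swapping a training point with its ghost. We ask how much can be gained by replacing this pair swap with another resampling scheme. We allow any scheme that is drawn independently of the data, has bounded training weights, and satisfies the same variance-sensitive deviation inequality up to a factor $\kappa$, called its cost.

For countable data-independent partitions, the gain is at most a universal constant. Given the data distribution, almost exchangeable priors match the leading term of any such bound within a factor $\sqrt{11}$, with high probability and for all posteriors at once.

For partitions that depend on the resampled data, no scheme is optimal. For each $\kappa$ and each sample size $n\ge C\kappa$, we construct a randomized learner for which every scheme of cost $\kappa$, with any convergent chain, has expected bound above a universal constant, while a scheme of cost $O(\kappa)$ gives $O(\sqrt{\kappa/n})$. Against the pair swap itself, swapping only half of the pairs achieves such a gain.

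**Keywords:** PAC-Bayes theorems, generic chaining, symmetrization, conditional mutual information, lower bounds

## 1. Introduction

Ghost samples have been part of learning theory since the work of Vapnik and Chervonenkis. In the PAC-Bayesian approach they allow the prior to look at the data, provided it cannot tell training points from test points. Audibert and Bousquet (2007) extended this freedom to generic chaining. In their bound, both the priors and the nested partitions may depend on $n$ unordered pairs, each consisting of a training point and a ghost.

There are many other ways to hide a training sample. One can change the number of ghosts, shuffle all the points, or reveal part of the sample and test on the rest. Revealing more lowers the Kullback-Leibler terms and weakens the deviation inequality. It is therefore not clear which scheme gives the best bound, and the answer could depend on the learning algorithm.

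We compare the pair swap with all schemes that support the proof of Audibert and Bousquet, in the sense of Definition 1 below. Priors and partitions turn out to behave in opposite ways. Whatever a prior gains by seeing more is lost in the deviation inequality, up to a universal constant. For data-dependent partitions, a change of scheme can turn a bound of constant order into one of order $n^{-1/2}$, and every scheme of bounded cost can be beaten in this way.

Section 2 defines the schemes and reviews earlier work. Section 3 states the two main theorems, and Section 4 draws consequences. The longer proofs are in the appendices.

## 2. A Survey of Symmetrization Schemes

### 2.1 Notation

**Samples.** The training sample $S=(Z_1,\dots,Z_n)$ is i.i.d. with law $P$ and empirical measure $P_n$. We write $S'=(Z'_1,\dots,Z'_n)$ for an independent copy, $P'_n$ for its empirical measure, $\mathbb E'$ for expectation over $S'$, and $\mathbb E_S$ for conditional expectation given $S$. A function of $(S,S')$ is *almost exchangeable* if it is invariant under each swap $Z_i\leftrightarrow Z'_i$. We put $[n]=\{1,\dots,n\}$.

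**Partitions.** The class $\mathcal F$ consists of $[0,1]$-valued functions. We consider nested countable partitions $\mathcal A_0=\{\mathcal F\},\mathcal A_1,\dots$, with a representative in each cell. The representative of the level-$j$ cell of $f$ is $p_j(f)$, and $p_0(f)=f_0$ is a fixed function. The image of a distribution $\rho$ under $p_j$ is $[\rho]_j$. All maps are assumed measurable.

**Divergences and expansions.** On a countable set, $K(\rho,\pi)=\sum_w\rho(w)\log(\rho(w)/\pi(w))$, also when the finite measure $\pi$ is not normalized. The Hoeffding decomposition of a square-integrable function of independent variables is written $g=\sum_Jg_J$. The term $g_J$ depends only on the variables indexed by $J$ and has mean zero in each of them. The norm $\|\cdot\|$ is that of $L^2$.

### 2.2 The Setting for Symmetrized Bounds

**Definition 1** *A* scheme of cost $\kappa$ *is a random variable $\xi=(U,\varphi,a,\tau)$ with finitely many values, where*

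- *$\varphi:[n]\to[N]$ is an injection, with range $R$;*
- *$a$ is a probability vector on $[n]$ with $\mathbb Ea_i=1/n$ and $a_i\le4\kappa/n$, whose image under $\varphi$ is denoted by $\mu$;*
- *$\tau$ is a probability vector on $[N]\setminus R$;*

*and, for every $u\in\mathbb R^N$ and every value of $U$,*
$$\mathbb E\Big[\exp\Big(\tau u-\mu u-\frac\kappa n(\tau u^2+\mu u^2)\Big)\,\Big|\,U\Big]\le1.\tag{1}$$

The scheme acts on a *pool* of $N$ i.i.d. points with law $P$, independent of $\xi$. The point $Z_i$ is the pool point with index $\varphi(i)$, so $S$ is independent of $\xi$. The measures $\mu$ and $\tau$ weight the training and test points. Priors and partitions may see
$$V=(U,\text{pool}).$$
The conditions on $a$ imply $\kappa\ge1/4$.

Put $d_\xi^2(f,g)=\frac12(\tau+\mu)(f-g)^2$. A *chain* consists of nested partitions, representatives and priors $\pi^{(j)}$, all functions of $V$, such that
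$$\sup_{f\in\mathcal F}d_\xi(f,p_j(f))\to0\quad\text{almost surely.}\tag{2}$$
Fix $0<\beta\le2/3$. For a posterior $\rho$, define
$$K_j=K([\rho]_j,[\pi^{(j)}]_j)+\log\frac{j(j+1)}\beta,\qquad \rho d_j^2=\int d_\xi^2(p_j(f),p_{j-1}(f))\,\rho(df),$$
and, with the convention $0\cdot\infty=0$,
$$\Gamma(\rho)=\sqrt{\frac\kappa n}\sum_{j\ge1}\sqrt{\mathbb E_SK_j\;\mathbb E_S\,\rho d_j^2}.$$

The proof of Theorem 3 of Audibert and Bousquet applies to every scheme (see Section B.1). It shows that, with probability at least $1-\beta$, all $\rho$ satisfy
$$\rho(P-P_n)(f-f_0)\le3.7\,\Gamma(\rho)+3.7\sqrt{\frac\kappa n}\sum_{j\ge1}\chi\Big(\frac{\mathbb E_S\,\rho d_j^2}{\mathbb E_SK_j}\Big),\tag{3}$$
where $\chi(x)=\sqrt x\log\log(4e^2/x)$. We compare schemes through the leading term $\Gamma$.

### 2.3 Previous Schemes and Comparisons

The costs given here are verified in Section B.2.

**Pair swap.** The pool consists of $n$ pairs. One point of each pair is chosen at random for training and the other is used for testing, with uniform weights. The cost is $1$, and (1) is Lemma 9 of Audibert and Bousquet. For a learner with output $W$, the smallest expected divergence from an almost exchangeable prior is $I(W;S\mid V)$. This is the conditional mutual information $\mathrm{CMI}$ of Steinke and Zakynthinou (2020); see Grünwald et al. (2021) for the connection.

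**Other ghost sizes.** Following Catoni (2007), one may place the training sample uniformly in a pool of $n+m$ points and test on the remainder. The cost is $\max(1,n/m)$. Haghifam et al. (2020) use several ghosts per training point, and Lu et al. (2026) study a family of leave-$m$-out constructions.

**Partial swap.** Reveal a random set $H\subset[n]$ of size $m$ with $\mathbb P(i\in H)=m/n$. Swap only the pairs indexed by $H$, and put all the weights uniformly on these pairs. The cost is $n/m$. The prior now sees the training points outside $H$, as in sample splitting (Ambroladze et al., 2007; Dziugaite et al., 2021). Two complementary halves are used by Mhammedi et al. (2019).

**Comparisons.** Relations between particular schemes are known. For instance, $\mathrm{CMI}\le I(W;S)$ (Haghifam et al., 2020), and Harutyunyan et al. (2021) compare bounds based on subsets of different sizes. Such comparisons use conditioning and the chain rule, and so rely on the structure of the schemes concerned. I know of no earlier comparison that assumes only the deviation inequality.

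**Chaining.** Later refinements include chained mutual information (Asadi et al., 2018), stochastic chains (Zhou et al., 2022), couplings (Chu and Raginsky, 2023) and a sharp rate-distortion integral for Gaussian processes (Liu, 2025). They improve the chain for a given process, whereas the question here concerns the choice of symmetrization.

## 3. Main Results

The first theorem bounds from below the divergence that any scheme can achieve.

**Theorem 2 (Priors)** *Fix $P$ and a scheme of cost $\kappa$. Let $\Pi$ be a distribution on a countable set that depends on $V$. There are an almost exchangeable distribution $\Pi^*$ and a function $T(S)\ge0$ with $\mathbb ET\le1$ such that, almost surely, for all $\rho$,*
$$\mathbb E'K(\rho,\Pi^*)\le7\kappa\big(\mathbb E_SK(\rho,\Pi)+\log T\big).$$
*In particular, $\log T$ may be replaced by $\log(1/\beta)$ with probability at least $1-\beta$.*

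The factor $\kappa$ is the one that the scheme pays in $\Gamma$. The second theorem shows that no such comparison holds for partitions.

**Theorem 3 (Partitions)** *There is a universal $c>0$ with the following property. In each case below, there are a distribution on a finite set, a finite class of $\{0,1\}$-valued functions, and a permutation-invariant learner $S\mapsto\rho_S$ such that*
$$\mathbb E\min(\Gamma(\rho_S),1)\ge c\tag{4}$$
*for all the schemes indicated and all their chains, while every partial swap of size $m$ has a chain with*
$$\mathbb E\,\Gamma(\rho_S)\le\sqrt{\frac{1+\log(2/\beta)}m}.\tag{5}$$

*(a) Let $\kappa\ge1/4$ and $n\ge2\cdot10^5\kappa$. Then (4) holds for every scheme of cost $\kappa$, and (5) holds for some $m\ge10^{-5}n/\kappa$.*

*(b) Let $n\ge200$ be a multiple of $10$. Then (4) holds for the pair swap, and (5) holds with $m=n/2$.*

**Remark 1** The order $\kappa$ in Theorem 2 is sharp. Let the $Z_i$ be fair bits and let the learner output $S$. Then $\mathrm{CMI}=(n/2)\log2$, while a partial swap of size $m=n/\kappa$ has $I(W;S\mid V)=(m/2)\log2$.

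**Remark 2** The prior $\Pi^*$ depends on $P$ and $\Pi$, but not on the learner. The bound built from it is valid under every distribution, and the comparison holds under $P$.

**Remark 3** In Theorem 3(b), condition (2) may be weakened to condition (16) of Audibert and Bousquet, namely $\sup_f(P'_n-P_n)(f-p_j(f))\to0$ almost surely. Chains satisfying only their averaged condition (17) are not covered. The chain in (5) has a single nontrivial level, so its $\chi$ term in (3) is also $O(m^{-1/2})$.

## 4. Discussion

### 4.1 Data-independent Partitions

**Corollary 4** *Fix $P$, a scheme, and a chain whose partitions and representatives do not depend on $V$. There are almost exchangeable priors on the same partitions whose pair-swap bound $\Gamma^*$ satisfies, with probability at least $1-\beta$,*
$$\Gamma^*(\rho)\le\sqrt{11}\;\Gamma(\rho)\qquad\text{for all }\rho.$$

**Proof** Apply Theorem 2 to each $[\pi^{(j)}]_j$ with confidence parameter $\beta/(j(j+1))$. On the intersection of these events, the new complexity terms satisfy
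$$\mathbb E'K_j^*\le(7\kappa+1)\,\mathbb E_SK_j\le11\kappa\,\mathbb E_SK_j.$$
For fixed $f,g$, the quantity $\mathbb E_Sd_\xi^2(f,g)=\frac12(P+P_n)(f-g)^2$ is the same for all schemes. So is condition (2), which says that $\sup_f|f-p_j(f)|\to0$ holds $P$-almost everywhere. ∎

### 4.2 Conditional Mutual Information

In the next two statements, the output $W$ takes values in a standard Borel space and is generated from $S$ with independent randomness.

**Corollary 5** *For every learner and every scheme of cost $\kappa$,*
$$\mathrm{CMI}\le7\kappa\,I(W;S\mid V).$$
*Suppose instead that $V=(V_1,\dots,V_n)$, where the pairs $(Z_i,V_i)$ are independent and each has squared maximal correlation at most $\lambda\in(0,1)$. Then*
$$(1-\lambda)\,\mathrm{CMI}\le I(W;S\mid V).\tag{6}$$

**Proof** Both informations are limits along increasing finite quantizations of $W$, so we may assume that $W$ takes finitely many values. Let $\Pi$ be the law of $W$ given $V$. The first claim follows by taking expectations in Theorem 2.

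For (6), let $Y=\sqrt{\Pi(w)}$ and $g_w=\mathbb E_SY$. Conditional expectation maps $Y_J$ to $g_{w,J}$ by a tensor product of $|J|$ operators of norm at most $\sqrt\lambda$. Hence $\sum_J\lambda^{-|J|}\|g_{w,J}\|^2\le\mathbb E\Pi(w)$. Apply Lemma 7 below with $r_i=1/\lambda$ and $\eta=1-\lambda$, and use $\log g_w^2\ge\mathbb E_S\log\Pi(w)$. ∎

With $I(W;S)$ in place of $\mathrm{CMI}$, inequality (6) is the data processing inequality stated by Erkip and Cover (1998) and disproved by Anantharam et al. (2013). Measuring the information relative to a ghost sample makes it true.

### 4.3 Bounds without Variance

One could ask a scheme only for a Hoeffding-type inequality:
$$\mathbb E\big[e^{\lambda(\tau u-\mu u)}\mid U\big]\le2e^{\kappa\lambda^2/n}\qquad\text{for all }u\in[-1,1]^N,\ \lambda\ge0.\tag{7}$$
Theorem 2 is false under this weaker assumption. Take the pair swap with uniform weights, but leave the first $\lfloor\sqrt n\rfloor$ pairs unswapped. The left side of (7) is then at most $e^{2\lambda/\sqrt n+2\lambda^2/n}\le2e^{4\lambda^2/n}$. For fair bits, the learner that outputs the first $\lfloor\sqrt n\rfloor$ points has $I(W;S\mid V)=0$, while its $\mathrm{CMI}$ is of order $\sqrt n$.

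This learner uses the order of the sample, and it has to.

**Proposition 6** *In Definition 1, suppose that $a_i=1/n$ and replace (1) by (7) with $\kappa\ge1$. Then every permutation-invariant learner satisfies*
$$\mathrm{CMI}\le11\kappa\big(I(W;S\mid V)+\log3\big).$$

[Proof in Section A.3]

## 5. Conclusion and Perspectives

Among the schemes of Definition 1, the pair swap is optimal for priors up to a universal constant. With data-dependent partitions and randomized learners, every scheme of bounded cost can be improved by a factor of order $\sqrt n$ by another scheme of bounded cost.

The examples use the randomness of the learner in an essential way, and the largest possible gain for deterministic learners remains open. The results also do not cover bounds that first average the posterior over part of the sample (Bu et al., 2020), or resampling rules that depend on the values of the data.

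## Appendix A. Proof of the Main Results

### A.1 Proof of Theorem 2

Hypercontractivity with a fixed noise rate fails on general product spaces (see Keevash et al., 2019), but it holds on the cube of swaps of a double sample. Transferring a Hoeffding decomposition to a cube is an idea of Bourgain (1980). The passage from hypercontractivity to entropy inequalities goes back to Ahlswede and Gács (1976). The additional observation here is that (1) forces the decay of Hoeffding components that these tools require.

We use the two-point inequality of Bonami (1970): for a uniform sign $\sigma$, real $x,y$ and $r\ge1$,
$$\big(\mathbb E|x+\sigma y|^{2r}\big)^{1/r}\le x^2+(2r-1)y^2.\tag{8}$$

#### A.1.1 Construction of the Almost Exchangeable Prior

**Lemma 7** *Let $\xi$ take finitely many values and be independent of $(S,S')$. Let $r_i(\xi)\ge1$ and $\eta\in(0,1)$ satisfy $\mathbb E_\xi[1/r_i]\le1-\eta$ for all $i$. For $w$ in a countable set, let $g_w(S,\xi)\ge0$, and suppose that*
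$$D=\sum_w\mathbb E_\xi\sum_{J\subset[n]}\Big(\prod_{i\in J}r_i\Big)\|g_{w,J}\|^2<\infty,$$
*where the decompositions are taken in $S$ for fixed $\xi$. Put $G_S(w)=\exp(\mathbb E_\xi\log g_w^2)$. Then there are an almost exchangeable $\Pi^*$ and a function $T(S)\ge0$ with $\mathbb ET\le D$ such that, almost surely,*
$$\eta\,\mathbb E'K(\rho,\Pi^*)\le K(\rho,G_S)+\log T$$
*for all $\rho$ with $K(\rho,G_S)<\infty$.*

**Proof** For $\sigma\in\{-1,1\}^n$, let $S^\sigma$ have $i$th point $Z_i$ if $\sigma_i=1$ and $Z'_i$ otherwise. Put $r=1/(1-\eta)$ and
$$L(w)=\big(\mathbb E_\sigma G_{S^\sigma}(w)^r\big)^{1/r},\qquad M=\sum_wL(w).$$
Both are almost exchangeable. We first show that $\mathbb EM\le D$.

For a nonnegative function $F$ of $\sigma$, write $N_i^sF=(\mathbb E_{\sigma_i}F^s)^{1/s}$. Since $\mathbb E_\xi[1/r_i]\le1/r$, Hölder's inequality gives
$$N_i^r\big(\exp\mathbb E_\xi\log F_\xi\big)\le\exp\mathbb E_\xi\log N_i^{r_i(\xi)}F_\xi.$$
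Apply this for $i=1,\dots,n$ in turn, and bound the geometric mean by the arithmetic mean. With $g=g_w(\cdot,\xi)$, this yields
$$L(w)\le\mathbb E_\xi\,N_n^{r_n}\cdots N_1^{r_1}\big(g(S^\sigma)^2\big).$$

Let $\hat g(I)=\mathbb E_\sigma[g(S^\sigma)\prod_{i\in I}\sigma_i]$. Each $N_i^{r_i}$ is monotone, homogeneous and subadditive. Applying (8) one coordinate at a time therefore gives
$$N_n^{r_n}\cdots N_1^{r_1}\big(g(S^\sigma)^2\big)\le\sum_{I\subset[n]}\hat g(I)^2\prod_{i\in I}(2r_i-1).$$
The variables $g_J(S^\sigma)$, indexed by $J$ and the restriction of $\sigma$ to $J$, are pairwise orthogonal functions of $(S,S')$. Hence
$$\mathbb E\,\hat g(I)^2=\sum_{J\supset I}2^{-|J|}\|g_J\|^2.$$
Since $\sum_{I\subset J}\prod_{i\in I}(2r_i-1)=2^{|J|}\prod_{i\in J}r_i$, summing over $w$ proves $\mathbb EM\le D$.

Now let $\Pi^*=L/M$, with a fixed choice when $M=0$, and put
$$Q=\sum_{w:\,L(w)>0}G_S(w)^rL(w)^{1-r}.$$
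The average of $Q$ over all swaps is $M$, so $\mathbb EQ\le D$.

Suppose that $K(\rho,G_S)<\infty$. Then $K(\rho,L)<\infty$, because $L\ge2^{-n/r}G_S$. By Jensen's inequality,
$$(r-1)K(\rho,L)-rK(\rho,G_S)=\sum_w\rho(w)\log\frac{G_S(w)^rL(w)^{1-r}}{\rho(w)}\le\log Q.$$
Divide by $r$ and use $K(\rho,\Pi^*)=K(\rho,L)+\log M$ to obtain
$$\eta K(\rho,\Pi^*)\le K(\rho,G_S)+\log\big(Q^{1-\eta}M^\eta\big).$$
Take $\mathbb E'$ and set $T=\mathbb E'[Q^{1-\eta}M^\eta]$. Jensen's inequality gives the claim, and Hölder's inequality gives $\mathbb ET\le D$. ∎

#### A.1.2 Consequences of the Deviation Inequality

For $B\subset[N]$, take $u=-\frac n{2\kappa}\mathbb 1_B$ in (1):
$$\mathbb E\Big[\exp\Big(\frac n{4\kappa}\big(\mu(B)-3\tau(B)\big)\Big)\,\Big|\,U\Big]\le1.\tag{9}$$
Put $r_i=\exp(na_i/(4\kappa))$. If $B\subset R$, then $\tau(B)=0$, so
$$\mathbb E\Big[\mathbb 1_{B\subset R}\prod_{i:\,\varphi(i)\in B}r_i\,\Big|\,U\Big]\le1.\tag{10}$$
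We have $na_i/(4\kappa)\in[0,1]$, and $1-e^{-x}\ge(1-e^{-1})x$ on this interval. Thus
$$\mathbb E\Big[1-\frac1{r_i}\Big]\ge\frac{1-e^{-1}}{4\kappa}\ge\frac1{7\kappa}=:\eta,$$
and $\eta<1$ because $\kappa\ge1/4$.

#### A.1.3 Combining the Inequalities

Let $Y=\sqrt{\Pi(w)}$ and $g_w=\mathbb E[Y\mid S,\xi]$. For fixed $U$, decompose $Y=\sum_{B\subset[N]}Y_B$ as a function of the pool. Conditioning on $(S,\xi)$ integrates out the points outside $R$, so $g_{w,J}=Y_{\varphi(J)}$. By (10),
$$\mathbb E_\xi\sum_J\Big(\prod_{i\in J}r_i\Big)\|g_{w,J}\|^2\le\mathbb E_U\sum_B\|Y_B\|^2=\mathbb E\Pi(w).$$
Lemma 7 therefore applies with $D\le1$. Since $\xi$ is independent of $S$, Jensen's inequality gives $\log G_S(w)\ge\mathbb E_S\log\Pi(w)$. Hence $K(\rho,G_S)\le\mathbb E_SK(\rho,\Pi)$. This proves the inequality whenever $\mathbb E_SK(\rho,\Pi)$ is finite, and otherwise its right side is read as $+\infty$. The last assertion is Markov's inequality. ∎

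### A.2 Proof of Theorem 3

The learner hides a hash of its sample in a random coset of a linear code, as in the wiretap scheme of Ozarow and Wyner (1984). The values of its output on a small set of points reveal nothing about the hash, while approximate values on a larger set determine it. Section A.2.4 shows that every scheme of cost $\kappa$ forces its chain to approximate the output on a large enough set.

#### A.2.1 The Learning Problem

A point is $z=(t,x)\in\mathbb F_2^k\times\mathbb F_2^{k+s}$, and $P$ is uniform. We call $t$ its tag and $x$ its feature vector. The class consists of the functions
$$f_\theta(t,x)=\langle\theta,x\rangle\in\{0,1\},\qquad\theta=(\alpha,\zeta)\in\mathbb F_2^k\times\mathbb F_2^s.$$
The learner sets $\alpha$ equal to the sum of the training tags and draws $\zeta$ uniformly. Write $W=f_{(\alpha,\zeta)}$ for its output. The parameters are:

- in case (a), $k=s=\lfloor10^{-4}n/\kappa\rfloor$ and $m=\lfloor k/4\rfloor$;
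- in case (b), $\kappa=1$, $k=n/10$, $s=11n/10$ and $m=n/2$.

In both cases $k\ge20$, $2m\le s-k/2$, and $10^{-5}\le\kappa k/n\le1$. In case (a), $m\ge k/5\ge10^{-5}n/\kappa$.

The schemes in (4) satisfy
$$\mathbb P(R=B\mid U)\le2^{-k}\qquad\text{for every }B\subset[N].\tag{11}$$
Indeed, this probability is at most $e^{-n/(4\kappa)}$ in case (a), by (9), and at most $2^{-n}$ in case (b).

Let $h(B)$ be the sum of the pool tags indexed by $B$, so that $\alpha=h(R)$. For distinct nonempty sets $B$, the variables $h(B)$ are uniform and pairwise independent.

#### A.2.2 The Bound for a Partial Swap

Let $\mathcal A_1$ group together the functions that agree on the $2m$ points of the swapped pairs. Keep the same cells and representatives at all later levels, and let the priors be uniform on $\mathcal F$. Then (2) holds, and only the first level contributes to $\Gamma$.

Consider the last $s$ coordinates of the $2m$ feature vectors. They are linearly independent, except with probability at most $2^{2m-s}\le2^{-k/2}$. When they are independent, the values of $W$ on these points are uniform for every $\alpha$, so $[\rho_S]_1=[\pi^{(1)}]_1$. In all cases the divergence is at most $K(\rho_S,\pi^{(1)})=k\log2$. Thus
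$$\mathbb EK_1\le2^{-k/2}k\log2+\log(2/\beta)\le1+\log(2/\beta).$$
Since $\rho d_1^2\le1$ and the cost is $n/m$, inequality (5) follows.

#### A.2.3 From Decoding to a Lower Bound

Fix a scheme as in (4) and a chain, and put $Y_j=p_j(W)$. The next lemma works with information densities along the links, as in the upper bounds of Chu and Raginsky (2023).

**Lemma 8** *Let $\delta_\xi\le d_\xi$ be a pseudo-distance, depending on $\xi$ and the pool, such that $\delta_\xi(Y_j,W)\to0$ almost surely. Put $\delta=\mathbb E[\delta_\xi\mid V,W]$. Suppose that there is a map $\hat\alpha:\mathcal F\to\mathbb F_2^k$, depending only on $V$, such that with probability at least $7/8$,*
$$\hat\alpha(g)=\alpha\quad\text{for all }g\text{ with }\delta(g,W)<\varepsilon.$$
*Then $\mathbb E\min(\Gamma(\rho_S),1)\ge\frac\varepsilon4\sqrt{\kappa k/n}$.*

**Proof** Let $q=\max_b\mathbb P(\alpha=b\mid V)$. Draw two copies of $\xi$ independently given $V$. By (11) and pairwise independence, their hashes agree with probability at most $2^{1-k}$. Hence $\mathbb Eq\le2^{(1-k)/2}$.

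Define
$$\ell_j=j(j+1)\,\frac{[\rho_S]_j(Y_j)}{[\pi^{(j)}]_j(Y_j)}.$$
This is a function of $(V,W)$, since $\alpha$ determines $\rho_S$. Given $(V,\alpha)$, the law of $Y_j$ is $[\rho_S]_j$. Summing over the values of $\alpha$ and $Y_j$ gives
$$\mathbb P\big(\hat\alpha(Y_j)=\alpha,\ \ell_j\le2^{k/4}\mid V\big)\le\frac{2^{k/4}q}{j(j+1)}.$$
Also $\mathbb P(\hat\alpha(f_0)=\alpha\mid V)\le q$. The union of all these events has probability at most $(2^{k/4}+1)2^{(1-k)/2}\le1/8$.

Thus there is an event $\mathcal E$, determined by $(V,W)$ and of probability at least $3/4$, on which $\delta(f_0,W)\ge\varepsilon$, and $\ell_j>2^{k/4}$ whenever $\delta(Y_j,W)<\varepsilon$. On $\mathcal E$, let $j^*$ be the last index with $\delta(Y_{j^*},W)\ge\varepsilon$. Put
$$X=\delta_\xi(Y_{j^*},W)\,\mathbb 1_{\mathcal E}.$$
Then $0\le X\le1$ and $\mathbb EX\ge3\varepsilon/4$. The triangle inequality along the links after $j^*$ gives
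$$\sum_{j\ge1}d_\xi(Y_j,Y_{j-1})\sqrt{\log(1+\ell_j)}\ \ge\ X\sqrt{k\log2/4}.$$

Given $\xi$ and the pool, the average of $1/\ell_j$ over $W\sim\rho_S$ is at most $1/2$. Write $\log(1+\ell_j)=\log\ell_j+\log(1+1/\ell_j)$. Since $\beta\le2/3$, Jensen's inequality shows that the average of $\log(1+\ell_j)$ is at most $K_j$. By the Cauchy-Schwarz inequality,
$$\Gamma(\rho_S)\ge\sqrt{\frac{\kappa k\log2}{4n}}\;\mathbb E_SX.$$
The right side is at most $1$. Taking expectations proves the lemma. ∎

#### A.2.4 Decoding for an Arbitrary Scheme

We prove case (a). Condition on $U$ throughout. Let
$$\nu=\mathbb E[\mu\mid U],\qquad\nu_b=\mathbb E[\mu\mid V,\alpha=b].$$
We claim that the hash says little about where the training weights lie:
$$\mathbb E\,\mathrm{TV}(\nu_\alpha,\nu)\le7\cdot2^{-k}+24\kappa k/n.\tag{12}$$

For a possible range $B$ and an index $y\in[N]$, put $v_B(y)=\mathbb E[\mu(y)\mathbb 1_{R=B}\mid U]$. Then $\nu=\sum_Bv_B$. Call $(B,y)$ *heavy* if $v_B(y)>2^{-3k}\nu(y)$, and let $\omega$ be the sum of $v_B(y)$ over the heavy pairs. Each $y$ belongs to at most $2^{3k}$ heavy pairs, and a heavy pair has $y\in B$.

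*The heavy pairs have little mass.* Mark each possible range independently with probability $2^{-4k}$. Let $B_*$ be the set of indices that form a heavy pair with some marked range. Fix $\xi$ and condition on its range $R$ being marked. Then
$$\mu(B_*)\ge\mu\{y:(R,y)\text{ is heavy}\}.$$
Every index outside $R$ still lies in $B_*$ with probability at most $2^{-k}$, so the conditional mean of $\tau(B_*)$ is at most $2^{-k}$.

Apply (9) to $B_*$, average over the marks, and keep only the event that $R$ is marked. Jensen's inequality, first over the marks and then over $\xi$, gives
$$1\ge2^{-4k}\exp\Big(\frac n{4\kappa}\big(\omega-3\cdot2^{-k}\big)\Big).$$
Hence $\omega\le3\cdot2^{-k}+12\kappa k/n$.

*The other pairs are spread evenly by the hash.* This is the second-moment calculation of the leftover hash lemma (Impagliazzo et al., 1989). Put
$$e_b(y)=\sum_Bv_B(y)\big(\mathbb 1_{h(B)=b}-2^{-k}\big)=\mathbb P(\alpha=b\mid V)\,\nu_b(y)-2^{-k}\nu(y).$$
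The heavy pairs contribute at most $2\omega$ to $\sum_{b,y}|e_b(y)|$. For fixed $(b,y)$, the sum over the other pairs has mean zero. By pairwise independence, its variance is at most
$$2^{-k}\sum_{B:\,(B,y)\text{ not heavy}}v_B(y)^2\le2^{-4k}\nu(y)^2.$$
Therefore $\mathbb E\sum_{b,y}|e_b(y)|\le2\omega+2^{-k}$. Since $\sum_ye_b(y)=\mathbb P(\alpha=b\mid V)-2^{-k}$, we also have
$$\mathbb P(\alpha=b\mid V)\,\mathrm{TV}(\nu_b,\nu)\le\sum_y|e_b(y)|.$$
This proves (12).

*Decoding.* Since $k\ge20$ and $\kappa k/n\le10^{-4}$, Markov's inequality shows that $\mathrm{TV}(\nu_\alpha,\nu)\le1/16$ with probability at least $0.96$.

For $\theta\ne0$, the values of $f_\theta$ on the pool are independent fair bits. Moreover $\sum_y\nu(y)^2\le4\kappa/n$. Hoeffding's inequality gives $\mathbb P(\nu f_\theta<1/4)\le e^{-n/(32\kappa)}$. We have $|f_\theta-f_{\theta'}|=f_{\theta+\theta'}$. Hence, except with probability $2^{2k}e^{-n/(32\kappa)}<0.01$, distinct members of $\mathcal F$ are at distance at least $1/4$ in $L^1(\nu)$.

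Let $\hat\alpha(g)$ be the first block of the parameter of a member of $\mathcal F$ nearest to $g$ in $L^1(\nu)$. Take $\delta_\xi(f,g)=\frac12\mu|f-g|\le d_\xi(f,g)$, so that $\delta(f,g)=\frac12\nu_\alpha|f-g|$. On the two events above, $\delta(g,W)<1/32$ implies $\nu|g-W|<1/8$, and hence $\hat\alpha(g)=\alpha$. Lemma 8 with $\varepsilon=1/32$ proves (4). ∎

#### A.2.5 Decoding for the Pair Swap

We prove case (b), under the weaker condition of Remark 3. Take
$$\delta_\xi(f,g)=\delta(f,g)=\frac1{2n}\sum_{i=1}^n\big|(f-g)(Z'_i)-(f-g)(Z_i)\big|.$$
This depends only on $V$ and is at most $d_\xi$.

Apply the condition of Remark 3 to a swap pattern and to its opposite. It follows that $(P'_n-P_n)(f-p_j(f))\to0$ for each $f$ and each pattern. Subtracting two patterns that differ in one place shows that each term of $\delta(f,p_j(f))$ tends to zero.

Consider the vectors $(f_\theta(Z'_i)-f_\theta(Z_i))_{i\le n}$. For distinct nonzero $\theta,\theta'$, their coordinates agree independently with probability $3/8$. There are at most $2^{0.081n}$ subsets of $[n]$ of size at most $n/100$. So the two vectors differ in fewer than $n/100$ places with probability at most
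$$2^{0.081n}(3/8)^{0.99n}\le2^{-1.3n}.$$
If $\theta\ne0=\theta'$, the agreement probability is $1/2$, and the corresponding bound is $2^{-0.9n}$.

The parameter of $W$ is uniform on $2^{1.2n}$ values and independent of the feature vectors. Hence every other member of $\mathcal F$ is at $\delta$-distance at least $1/200$ from $W$, except with probability at most
$$2^{-1.2n}+2^{-0.1n}+2^{-0.9n}\le1/8.$$
Decode by a nearest member of $\mathcal F$ for $\delta$. Lemma 8 with $\varepsilon=1/400$ proves (4). ∎

Both decoders are defined on all $[0,1]$-valued functions. The lower bounds therefore persist if $\mathcal F$ is enlarged by such functions to provide more representatives.

### A.3 Proof of Proposition 6

Fix a set $B\subset[N]$ of size $n$ and put $t=n/(8\kappa)$. Let $u$ equal $1$ outside $B$ and consist of independent uniform signs on $B$.

Suppose that $|R\setminus B|=|B\setminus R|\le t$. With probability at least $2^{-t}$, all the signs on $B\setminus R$ are positive. Given this event, $\tau u=1$ and $\mu u$ has mean at most $1/8$. Averaging (7) over $u$, with $\lambda=7n/(16\kappa)$, gives
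$$\mathbb P(|R\setminus B|\le t\mid U)\le2^{t+1}e^{\kappa\lambda^2/n-7\lambda/8}\le2e^{-\gamma n},\qquad\gamma=\frac1{10\kappa}.$$

Let $g$ be a symmetric square-integrable function of $S$, and put $g^{(d)}=\sum_{|J|=d}g_J$. If $R,\tilde R$ are conditionally independent ranges given $U$, then
$$\|\mathbb E[g\mid V]\|^2=\sum_{d=0}^n\|g^{(d)}\|^2\;\mathbb E\frac{\binom{|R\cap\tilde R|}d}{\binom nd}\le3\sum_{d=0}^ne^{-\gamma d}\|g^{(d)}\|^2.\tag{13}$$
Here we used that the ratio is at most $e^{-d/(8\kappa)}$ when $|R\setminus\tilde R|>t$.

As in Corollary 5, assume that $W$ takes finitely many values, and let $\Pi$ be its law given $V$. Let $Y=\sqrt{\Pi(w)}$, and let $g_w$ be the conditional expectation of $Y$ given the unordered training sample. Put
$$\tilde g=\sum_de^{\gamma d}g_w^{(d)},\qquad D_w=\sum_de^{\gamma d}\|g_w^{(d)}\|^2.$$
By (13),
$$D_w=\mathbb E[Y\tilde g]\le\|Y\|\,\|\mathbb E[\tilde g\mid V]\|\le\|Y\|\sqrt{3D_w},$$
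so $\sum_wD_w\le3$.

Apply Lemma 7 with $r_i=e^\gamma$ and $\eta=1/(11\kappa)\le1-e^{-\gamma}$. Since the learner is permutation-invariant, Jensen's inequality gives $\mathbb EK(\rho_S,G_S)\le I(W;S\mid V)$. Taking expectations in the lemma finishes the proof. ∎

## Appendix B. Additional Material

### B.1 The Chained Bound for a General Scheme

Fix $j$ and $\lambda>0$, and put $u=p_j(f)-p_{j-1}(f)$. Inequality (1), Markov's inequality and the variational formula for $K$ show that, with probability at least $1-\beta$, all $\rho$ satisfy
$$\mathbb E_S\,\rho(\tau-\mu)u\le\frac{2\lambda\kappa}n\,\mathbb E_S\,\rho d_j^2+\frac{\mathbb E_SK([\rho]_j,[\pi^{(j)}]_j)+\log(1/\beta)}\lambda.$$
This is the inductive form of inequality (18) of Audibert and Bousquet, with $n/\kappa$ in place of $n$. Their union bounds over $\lambda$ and $j$ (their Sections A.1.4 and A.1.5) then apply unchanged. By (2) and dominated convergence, the left sides sum to $\mathbb E_S\,\rho(\tau-\mu)(f-f_0)=\rho(P-P_n)(f-f_0)$. This gives (3).

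### B.2 Costs of the Standard Schemes

For $m$ independently swapped pairs carrying values $(u_i,u'_i)$,
$$\mathbb Ee^{\tau u-\mu u}=\prod_i\cosh\frac{u'_i-u_i}m\le\exp\Big(\frac{\tau u^2+\mu u^2}m\Big).$$
The right side does not depend on the swaps. Hence a partial swap has cost $n/m$.

For a uniform placement in a pool of $n+m$ points, match $\min(m,n)$ training points with as many test points, uniformly at random. The exponent in (1) is linear in $(\mu,\tau)$, so it equals the average over matchings of the exponent for the matched points. Given the unordered matched pairs, their orientations are independent and uniform. Jensen's inequality and the previous display give the cost $n/\min(m,n)$.
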